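# Adversarial Training Near Initialization: The Sharp Dependence on Data Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2020) proved that adversarial training of a two-layer ReLU net reaches robust training loss $\epsilon$ on $\gamma$-separable data, for every Lipschitz convex regression loss, with width and running time $\mathrm{poly}(d,(n/\epsilon)^{1/\gamma})$. They asked whether the dependence on $1/\gamma$ can be polynomial. For the same net, initialization and algorithm, we reduce the bound to $\mathrm{poly}(d,n,1/\gamma)\cdot(2/\epsilon)^{O(\gamma^{-1/4})}$. Our bound becomes polynomial in all parameters when the perturbation radius is at most $0.49$ times the minimum distance between inputs. The exponent $\gamma^{-1/4}$ is optimal near Gaussian initialization, already for two training points. If the hidden weights are instead initialized along noisy differences of training inputs, polynomial width and time suffice for every $\gamma$.

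## 1 Introduction

Adversarial training (Madry et al., 2018) alternates between attacking a neural net and taking a gradient step on the attacked inputs. On wide nets it reliably drives the robust training loss down. To do so it must fit each label on a whole ball of inputs, and this becomes harder as the balls approach each other. *How does the cost of adversarial training grow as the gap between the balls closes?*

Gao et al. (2019) gave a convergence proof with cost exponential in the input dimension $d$. Zhang et al. (2020) removed that dependence for separated data. Suppose the $n$ inputs are at distance at least $\delta$ from each other, the perturbation radius is $\rho$, and $\gamma\le\delta(\delta-2\rho)$. Their theorem requires width and time $\mathrm{poly}(d,(n/\epsilon)^{1/\gamma})$. This is exponential in $1/\delta^2$ even for $\rho=0$, where polynomial bounds are known. They asked for a bound polynomial in $1/\gamma$, and in particular for one that recovers the non-adversarial behavior as $\rho\to0$.

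**Our contributions.** We show that the cost is governed by the quantity

$$\Lambda:=\Big(1-\frac{2\rho}{\delta}+\delta^2\Big)^{-1/2}\le\gamma^{-1/4}.$$

- From Gaussian initialization, width and time $\mathrm{poly}(d,n,1/\delta)\cdot(2/\epsilon)^{O(\Lambda)}$ suffice. The exponent of $n$ is an absolute constant. The whole bound is polynomial if $\rho\le0.49\delta$, and also if $\delta=\Omega(1)$ and $\rho\le\delta/2$.
- The factor $(1/\epsilon)^{\Omega(\Lambda)}$ is necessary for nets that stay near Gaussian initialization. The theorem of Zhang et al. therefore has no version in which both the width and the number of iterations are polynomial in $1/\gamma$.
- With an initialization that uses the training inputs, but not the labels, the same algorithm needs only $\mathrm{poly}(d,n,1/\delta,1/\epsilon)$ width and time for all $\rho\le\delta/2$.

**Paper structure.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the results, and Section 5 reduces the upper bounds to an approximation problem. Section 6 solves that problem. The appendix contains the optimization argument and the proof of the lower bound.

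## 2 Related Works

**Convergence of adversarial training.** The closest work is Zhang et al. (2020), whose setting we keep. To our knowledge their bound is the best available in this setting, and it reappears in the federated extension of Li, Song and Yang (2022). The reduction to online learning is due to Gao et al. (2019). Li and Telgarsky (2023) bound the adversarial test error for the logistic loss in terms of the norm of a reference network, whereas our task is to bound such a norm. Like them and Ji and Telgarsky (2020), we linearize the net at the current iterate. Peng (2026) studies statistical rates for global minimizers of adversarial regression objectives.

**Robust fitting and its limits.** Egosi, Yehudai and Shamir (2025) construct deep nets that fit separated data robustly, without analyzing training. Wang et al. (2022) exhibit attacks on lazily trained nets, and Yehudai and Shamir (2019) show that random features cannot efficiently approximate a single neuron. Our lower bound symmetrizes over a sphere and then uses univariate polynomials. Daniely, Linial and Shalev-Shwartz (2014) applied this strategy to kernel methods for halfspaces.

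**Approximation by Gaussians and polynomials.** Zhang et al. apply one polynomial step function to each inner product $\langle x_i,x\rangle$. We work instead with mixtures of Gaussians of many widths, in a weighted version of the bump algebra of Meyer (1992). Composing a Jackson polynomial with a binomial amplifier follows Diakonikolas et al. (2010). Sharp asymptotics for approximating the sign function are due to Eremenko and Yuditskii (2007). To pass from Gaussians to neurons we use random Fourier features (Rahimi and Recht, 2007) and write cosines as integrals of steps (Barron, 1993; Ji, Telgarsky and Xian, 2020).

**Data-dependent weights.** Building hidden weights from pairs of training inputs is an existing idea; see Bolager et al. (2023) and the references there. We use a noisy version of it.

## 3 Preliminaries

### 3.1 Notations

The Euclidean norm is $\|\cdot\|$, and $e_1,\dots,e_d$ is the standard basis. For a matrix $W$ with columns $W_r$, let $\|W\|_{2,\infty}=\max_r\|W_r\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are also absolute. *With high probability* means with probability at least $1-\exp(-\Omega(m^{1/3}))$ over the initialization, where $m$ is the width.

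### 3.2 Two-layer ReLU network

Inputs lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|=1,\ x_d=1/2\}$, a sphere of radius $\sqrt3/2$ centered at $e_d/2$. The training set consists of $n\ge2$ pairs $(x_i,y_i)\in\mathcal X\times[-1,1]$. The net is

$$f_W(x)=\sum_{r=1}^m a_r\,\sigma(\langle W_r,x\rangle+b_r),\qquad \sigma(z)=\max\{z,0\},$$

and only $W$ is trained. We take $a_r$ uniform in $\{\pm m^{-1/3}\}$, $b_r=\beta_r/\sqrt m$ with $\beta_r\sim\mathcal N(0,1)$, and $W_r^{(0)}=w_r/\sqrt m$, all independent. The $w_r$ are copies of a random vector $w$ of one of two kinds.

- **Gaussian initialization**, as in Zhang et al.: $w=G$, where $G\sim\mathcal N(0,I_d)$.
- **Pair initialization** with noise level $\theta\in(0,1]$: $w=\theta G+\xi u_{IJ}$. Here $\xi\sim\mathcal N(0,1)$, the indices $I,J$ are uniform in $[n]$, and $G,\xi,I,J$ are independent. We set $u_{ij}=(x_i-x_j)/\|x_i-x_j\|$ for $i\neq j$, and $u_{ii}=0$.

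We write $Z$ for the variables that generate $w$, so $Z=G$ or $Z=(G,\xi,I,J)$. In both cases $\langle w,x\rangle$ is a mixture of centered Gaussians of variance at most $2$.

### 3.3 Adversary and robust loss

A *Lipschitz convex regression loss* is a nonnegative function $\ell(z,y)$ that is convex and $1$-Lipschitz in $z$ and vanishes at $z=y$. In particular, $\ell(z,y)\le|z-y|$.

Define the caps $B_i=\{x\in\mathcal X:\|x-x_i\|\le\rho\}$. A *$\rho$-bounded adversary* $\mathcal A$ maps $(x_i,y_i,f)$ to a point of $B_i$, and

$$\mathcal L_{\mathcal A}(f)=\frac1n\sum_{i=1}^n\ell\big(f(\mathcal A(x_i,y_i,f)),y_i\big).$$

The *worst-case* adversary $\mathcal A^*$ maximizes each summand.

### 3.4 Well-separated training sets

We assume throughout that $\|x_i-x_j\|\ge\delta>0$ for $i\ne j$ and that $0\le\rho\le\delta/2$. Then $\delta\le\sqrt3$ and

$$\tfrac12\le\Lambda\le\min\{(1-2\rho/\delta)^{-1/2},\ 1/\delta\}.$$

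The set is *$\gamma$-separable* if $0<\gamma\le\delta(\delta-2\rho)$. In that case $\Lambda^{-2}\ge\gamma/\delta^2+\delta^2\ge2\sqrt\gamma$, and so

$$\Lambda\le\gamma^{-1/4},\qquad 1/\delta\le\gamma^{-1/2}.\tag{1}$$

### 3.5 Adversarial training algorithm

**Algorithm 1.** For $t=0,\dots,T-1$:

1. Compute $\tilde x_i^{(t)}=\mathcal A(x_i,y_i,f_{W^{(t)}})$ for all $i\in[n]$.
2. Let $\nabla^{(t)}$ be the gradient at $W^{(t)}$ of $W\mapsto\frac1n\sum_i\ell(f_W(\tilde x_i^{(t)}),y_i)$, with the points $\tilde x_i^{(t)}$ held fixed.
3. Set $W^{(t+1)}=W^{(t)}-\eta\nabla^{(t)}$.

We use $\sigma'(z)=\mathbf 1\{z\ge0\}$ and any subgradient of $\ell$. Since the inputs are unit vectors,

$$\|\nabla^{(t)}\|_{2,\infty}\le m^{-1/3},\qquad\|W^{(t)}-W^{(0)}\|_{2,\infty}\le t\eta\, m^{-1/3}.\tag{2}$$

## 4 Main Results

**Theorem 4.1.** *Let $\ell$ be a Lipschitz convex regression loss and let $\epsilon\in(0,1)$. There is*

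$$R\le(2n/\delta)^{C}\,(2/\epsilon)^{C\Lambda}$$

*such that for every $m\ge d^4+C(R/\epsilon)^{24}$, the following holds with high probability over Gaussian initialization. For every $\rho$-bounded adversary $\mathcal A$, Algorithm 1 with $T=\lceil64R^2/\epsilon^2\rceil$ and $\eta=\epsilon m^{-1/3}/8$ satisfies*

$$\frac1T\sum_{t=1}^T\mathcal L_{\mathcal A}(f_{W^{(t)}})\le\epsilon .$$

By (1), the width and time needed on $\gamma$-separable data are $\mathrm{poly}(d,n,1/\gamma)\cdot(2/\epsilon)^{O(\gamma^{-1/4})}$. The theorem also covers $\rho=\delta/2$, where no positive $\gamma$ exists. The next result shows that the exponent $\Lambda$ has the right order.

**Theorem 4.2.** *Suppose that $\Lambda\ge C$, $\epsilon\le1/225$ and $d\ge C\Lambda\ln(1/\epsilon)$. Take $\ell(z,y)=|z-y|$ and two training inputs at distance $\delta$ with labels $\pm1$. For every $m\ge d^4+C\epsilon^{-6}$, with high probability over Gaussian initialization, every $W$ with $\mathcal L_{\mathcal A^*}(f_W)\le\epsilon$ satisfies*

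$$\|W-W^{(0)}\|_{2,\infty}>m^{-2/3}\min\{\epsilon^{-c\Lambda},\ m^{1/6}\}.$$

*In particular, if one of the first $T$ iterates of Algorithm 1 has worst-case robust loss at most $\epsilon$, then $\eta\, m^{1/3}\,T>\min\{\epsilon^{-c\Lambda},m^{1/6}\}$.*

For small $\gamma$, the choice $\delta=\gamma^{1/4}$ and $\rho=(\delta-\delta^3)/2$ gives a $\gamma$-separable set with $\Lambda=\gamma^{-1/4}/\sqrt2$. Hence any guarantee that holds for all large widths with $\eta=O(m^{-1/3})$ requires $T\ge(1/\epsilon)^{\Omega(\gamma^{-1/4})}$. Both Theorem 4.1 and the theorem of Zhang et al. have this form.

For $m\le\epsilon^{-6c\Lambda}$, the theorem forces some neuron to move by more than $m^{-1/2}$, which is the scale of its initial pre-activation. It does not exclude success by runs that move this far.

A different initialization removes the obstruction.

**Theorem 4.3.** *Under pair initialization with $\theta=2^{-12}\delta^3\epsilon$, Theorem 4.1 holds with $R\le\big(2n/(\delta\epsilon)\big)^{C}$.*

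## 5 Proof Overview

### Pseudo-networks

Freezing the activation pattern at weights $U$ gives the pseudo-network

$$f^U_W(x)=\sum_{r=1}^m a_r(\langle W_r,x\rangle+b_r)\,\mathbf 1\{\langle U_r,x\rangle+b_r\ge0\}.$$

It is affine in $W$, and $f_W^W=f_W$. We first describe a class of functions that pseudo-networks approximate cheaply.

**Definition 5.1.** A function $F:\mathcal X\to\mathbb R$ is *$A$-representable* for a given initialization if

$$F(x)=\mathbb E\,\psi(Z,\langle w,x\rangle)\qquad\text{for all }x\in\mathcal X,$$

where $\psi(Z,t)$ is measurable, continuously differentiable in $t$, and satisfies $|\psi|\le A$ and $|\partial_t\psi|\le A$.

**Lemma 5.2.** *Use either initialization. Let $F$ be $A$-representable with $A\ge1$, let $\epsilon_0\in(0,1)$, and set $R=CA^5/\epsilon_0^4$. If $m\ge d^4+C(R/\epsilon_0)^{24}$, then with high probability there is $W^*$ with $\|W^*-W^{(0)}\|_{2,\infty}\le Rm^{-2/3}$ such that*

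$$\sup_{x\in\mathcal X}|f^U_{W^*}(x)-F(x)|\le2\epsilon_0\quad\text{whenever}\quad\|U-W^{(0)}\|_{2,\infty}\le\frac{2R^2}{\epsilon_0}\,m^{-2/3}.$$

The proof is in Appendix A.1.

### Online convex optimization view

Step $t$ of Algorithm 1 is a subgradient step on the loss of $f_W^{W^{(t)}}$, which is convex in $W$. The regret bound against $W^*$ gives the following theorem, proved in Appendix A.2.

**Theorem 5.3.** *In the setting of Lemma 5.2, suppose that $|F-y_i|\le\epsilon_0$ on $B_i$ for every $i$. Take $T=\lceil R^2/\epsilon_0^2\rceil$ and $\eta=\epsilon_0m^{-1/3}$. With high probability, for every $\rho$-bounded adversary,*

$$\frac1T\sum_{t=1}^T\mathcal L_{\mathcal A}(f_{W^{(t)}})\le8\epsilon_0 .$$

### Existence of a representable robust fit

**Theorem 5.4.** *Let $\epsilon\in(0,1)$ and $\epsilon_0=\epsilon/8$. There is an $A$-representable function $F$ with $|F-y_i|\le\epsilon_0$ on every $B_i$, where*

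*(a) $A\le(2n/\delta)^C(2/\epsilon)^{C\Lambda}$ for Gaussian initialization;*

*(b) $A\le(2n/(\delta\epsilon))^C$ for pair initialization with $\theta=2^{-12}\delta^3\epsilon$.*

Theorems 5.3 and 5.4 together give Theorems 4.1 and 4.3. The proof of Theorem 5.4 rests on three geometric facts.

- The gap between two nearly touching balls widens quadratically away from their closest points. A mixture of Gaussians over all scales exploits this, and separates the balls with margin equal to the *square root* of their relative gap.
- The midpoint of two inputs lies strictly inside the sphere $\mathcal X$. This adds a term of order $\delta^2$ to the relative gap $1-2\rho/\delta$.
- No point is close to three inputs. Pairwise separators can therefore be added together without accumulating their errors, which keeps $n$ out of the exponential factor.

### The lower bound

We average the net over the directions transverse to the gap between two caps. The result is a function of one variable that approximates the sign function outside an interval of length $O(1/\Lambda)$. Near initialization, this function is also close to a polynomial of degree $O(\ln(R/\epsilon))$, where $Rm^{-2/3}$ bounds the movement of the weights. Such a polynomial must have degree $\Omega(\Lambda\ln(1/\epsilon))$. Appendix A.3 gives the proof.

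## 6 Proof of Theorem 5.4

We measure the complexity of a function by writing it as a mixture of Gaussian bumps.

**Definition 6.1.** For a finite signed measure $\mu$ on $[0,\infty)\times\mathbb R^d$, its *weighted mass* is $\int(1+\delta^4\lambda)\,d|\mu|(\lambda,p)$. The *bump norm* $\|F\|_{\mathrm b}$ is the infimum of the weighted mass over all $\mu$ such that

$$F(x)=\int e^{-\lambda\|x-p\|^2}\,d\mu(\lambda,p)\qquad\text{for all }x\in\mathcal X.$$

**Lemma 6.2.** *We have $\|1\|_{\mathrm b}\le1$ and $\|F_1F_2\|_{\mathrm b}\le\|F_1\|_{\mathrm b}\|F_2\|_{\mathrm b}$. If $\|F\|_{\mathrm b}\le M$, then $F$ is $(4M/\delta^2)$-representable for Gaussian initialization.*

*Proof.* The constant $1$ is the bump with $\lambda=0$. For $\lambda+\lambda'>0$, completing the square gives

$$e^{-\lambda\|x-p\|^2}e^{-\lambda'\|x-p'\|^2}=e^{-\frac{\lambda\lambda'}{\lambda+\lambda'}\|p-p'\|^2}\,e^{-(\lambda+\lambda')\|x-p''\|^2},\qquad p''=\frac{\lambda p+\lambda'p'}{\lambda+\lambda'}.$$

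The first factor on the right is at most $1$, and $1+\delta^4(\lambda+\lambda')\le(1+\delta^4\lambda)(1+\delta^4\lambda')$. This proves the product bound.

Now take a representing measure of weighted mass at most $4M/3$ and put

$$\psi(G,t)=\int\cos\big(\sqrt{2\lambda}\,(t-\langle G,p\rangle)\big)\,d\mu(\lambda,p).$$

The Gaussian characteristic function gives $\mathbb E\,\psi(G,\langle G,x\rangle)=F(x)$. The bounds on $\psi$ and $\partial_t\psi$ follow from $\delta^2\le3$ and $\sqrt{2\lambda}\le\delta^{-2}(1+\delta^4\lambda)$. ∎

For an integer $K\ge1$ and $q\in(0,1)$, define the amplifier

$$Q_{K,q}(t)=\sum_{qK\le k\le K}\binom Kk t^k(1-t)^{K-k}.$$

It maps $[0,1]$ into $[0,1]$ and has no constant term. For $t\in[0,1]$ and $\nu>0$, Hoeffding's inequality gives

$$Q_{K,q}(t)\le e^{-2K\nu^2}\ \text{ if }t\le q-\nu,\qquad Q_{K,q}(t)\ge1-e^{-2K\nu^2}\ \text{ if }t\ge q+\nu.\tag{3}$$

By Lemma 6.2 and the binomial theorem,

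$$\|Q_{K,q}(F)\|_{\mathrm b}\le(1+2\|F\|_{\mathrm b})^K.\tag{4}$$

### 6.1 Separating two caps

Fix $i\ne j$ and write

$$u=u_{ij},\qquad o=\frac{x_i+x_j}2,\qquad h=\frac{\|x_i-x_j\|}2,\qquad s(x)=\langle u,x-o\rangle,\qquad\tau=\sqrt{h^2-\rho^2+h^4/4}.$$

Note that $h\ge\delta/2\ge\rho$.

**Claim 6.3.** *We have $\tau/h\ge1/(4\Lambda)$ and $\tau^2\ge\delta^4/64$. Every $x\in B_i$ satisfies*

$$s(x)\ge\frac{\|x-o\|^2+\tau^2}{4h}\qquad\text{and}\qquad s(x)\ge\frac{\delta^3}{64}.$$

*On $B_j$ the same bounds hold for $-s(x)$.*

*Proof.* First, $\tau^2\ge h^4/4\ge\delta^4/64$, and

$$\frac{\tau^2}{h^2}\ge1-\Big(\frac{2\rho}\delta\Big)^2+\frac{\delta^2}{16}\ge1-\frac{2\rho}\delta+\frac{\delta^2}{16}\ge\frac1{16\Lambda^2}.$$

The midpoint $o$ is at distance $\sqrt{3/4-h^2}$ from the center of $\mathcal X$. Hence every $x\in\mathcal X$ satisfies

$$\|x-o\|\ge\sqrt{3/4}-\sqrt{3/4-h^2}\ge h^2/2.$$

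For $x\in B_i$, expanding $\|x-o-hu\|^2\le\rho^2$ gives

$$2h\,s(x)\ge\|x-o\|^2+h^2-\rho^2.$$

The right side is at least $\frac12\|x-o\|^2+\frac18h^4+(h^2-\rho^2)\ge\frac12(\|x-o\|^2+\tau^2)$. It is also at least $h^4/4$, so $s(x)\ge h^3/8\ge\delta^3/64$. Exchanging $i$ and $j$ changes the sign of $s$. ∎

The next lemma is the source of the exponent $\Lambda$.

**Lemma 6.4.** *There is $\Psi:\mathcal X\to[-1,1]$ with $\|\Psi\|_{\mathrm b}\le66$ such that $\Psi\ge\frac1{20\Lambda}$ on $B_i$ and $\Psi\le-\frac1{20\Lambda}$ on $B_j$.*

*Proof.* Write $v=x-o$ and define

$$\Psi(x)=\int_0^\infty\Big(e^{-\|\sqrt\lambda v-u\|^2}-e^{-\|\sqrt\lambda v+u\|^2}\Big)\frac{\tau e^{-\lambda\tau^2}}{\sqrt{\pi\lambda}}\,d\lambda .$$

The last factor is a Gamma probability density with mean $1/(2\tau^2)\le32/\delta^4$. The bracket is a difference of two bumps with parameter $\lambda$. Therefore $|\Psi|\le1$ and $\|\Psi\|_{\mathrm b}\le2(1+32)=66$.

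The bracket equals $2e^{-1-\lambda\|v\|^2}\sinh(2\sqrt\lambda\,s(x))$. When $s(x)\ge0$, this is at least $4e^{-1}\sqrt\lambda\,s(x)\,e^{-\lambda\|v\|^2}$. For $x\in B_i$, integrating and applying Claim 6.3 gives

$$\Psi(x)\ge\frac4{e\sqrt\pi}\cdot\frac{\tau\,s(x)}{\|v\|^2+\tau^2}\ge\frac1{e\sqrt\pi}\cdot\frac\tau h\ge\frac1{20\Lambda}.$$

Exchanging $i$ and $j$ changes the sign of $\Psi$. ∎

Set $\epsilon_1=\epsilon_0/4=\epsilon/32$. We call $S_{ij}:\mathcal X\to[0,1]$ a *switch* for $(i,j)$ if $S_{ij}\ge1-\epsilon_1$ on $B_i$ and $S_{ij}\le\epsilon_1$ on $B_j$.

**Lemma 6.5.** *There is a switch with $\|S_{ij}\|_{\mathrm b}\le(2/\epsilon)^{C\Lambda}$.*

*Proof.* Jackson's theorem states that an $L$-Lipschitz function on $[-1,1]$ is uniformly within $6L/D$ of a polynomial of degree at most $D$ (Rivlin, 1969). Apply it with $D=\lceil240\Lambda\rceil$ to the $5\Lambda$-Lipschitz function

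$$t\mapsto\tfrac12+\tfrac14\max\{-1,\min\{1,20\Lambda t\}\}.$$

We obtain a polynomial $P:[-1,1]\to[0,1]$ with $P(t)\ge5/8$ for $t\ge\frac1{20\Lambda}$ and $P(t)\le3/8$ for $t\le-\frac1{20\Lambda}$.

Since $|P|\le1$, its coefficients in the basis of Chebyshev polynomials $T_k$ are at most $2$ in absolute value. The recurrence $T_{k+1}(t)=2tT_k(t)-T_{k-1}(t)$ gives $\|T_k(\Psi)\|_{\mathrm b}\le133^k$. Thus $\|P(\Psi)\|_{\mathrm b}\le2(D+1)133^D\le e^{C\Lambda}$.

Let $S_{ij}=Q_{K,1/2}(P(\Psi))$ with $K=\lceil32\ln(1/\epsilon_1)\rceil$. It is a switch by (3) with $\nu=1/8$, and (4) bounds its norm. ∎

### 6.2 Robust fitting with switches

Let $\zeta=\epsilon_0/(6n^2)$ and $K'=\lceil800\ln(1/\zeta)\rceil$, and define

$$\varphi_i(x)=Q_{K',3/4}\big(e^{-\|x-x_i\|^2/\delta^2}\big)\in[0,1].$$

We have $e^{-1/4}\ge\frac34+\frac1{40}$ and $e^{-1/3}\le\frac34-\frac1{40}$. Hence (3) gives

$$\varphi_i\ge1-\zeta\ \text{ on }B_i,\qquad\varphi_i(x)\le\zeta\ \text{ if }\|x-x_i\|^2\ge\delta^2/3.\tag{5}$$

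The inner bump has norm at most $1+\delta^2\le4$. So (4) gives $\|\varphi_i\|_{\mathrm b}\le9^{K'}\le(n/\epsilon)^C$.

**Lemma 6.6.** *For any choice of switches, the function*

$$F=\sum_jy_j\varphi_j-\sum_{i\ne j}y_j\,\varphi_i\varphi_jS_{ij}\tag{6}$$

*satisfies $|F-y_k|\le\epsilon_0$ on $B_k$ for every $k$. The second sum runs over ordered pairs.*

*Proof.* Fix $x\in B_k$ and call an index $j$ *near* if $\|x-x_j\|^2<\delta^2/3$. The index $k$ is near. Any three vectors satisfy

$$\sum_{a<b}\|v_a-v_b\|^2\le3\sum_a\|v_a\|^2 .$$

For the vectors $x-x_j$ of three near indices, the left side would be at least $3\delta^2$ and the right side less than $3\delta^2$. So at most two indices are near.

There are $n^2$ terms in (6). By (5), those involving an index that is not near contribute at most $n^2\zeta$ in total. If $k$ is the only near index, the remaining term is $y_k\varphi_k$, which is within $\zeta$ of $y_k$. If $l\neq k$ is also near, the remaining terms sum to

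$$y_k\varphi_k(1-\varphi_lS_{lk})+y_l\varphi_l(1-\varphi_kS_{kl}).$$

At $x$ we have $\varphi_k\ge1-\zeta$, $S_{lk}\le\epsilon_1$ and $S_{kl}\ge1-\epsilon_1$. The first summand is therefore within $\zeta+\epsilon_1$ of $y_k$, and the second is within $\zeta+\epsilon_1$ of $0$. The total error is at most $2\epsilon_1+(n^2+2)\zeta\le\epsilon_0$. ∎

### 6.3 Putting it together

**Proof of part (a).** Use the switches of Lemma 6.5 in (6). By the product bound in Lemma 6.2,

$$\|F\|_{\mathrm b}\le n^2\,81^{K'}(2/\epsilon)^{C\Lambda}.$$

Since $\Lambda\ge1/2$, this is at most $n^C(2/\epsilon)^{C\Lambda}$ after increasing $C$. The last statement of Lemma 6.2 finishes the proof. ∎

**Proof of part (b).** The initialization now contains the directions $u_{ij}$, so we can use switches that depend on $s(x)$ alone. Let $\omega_0=1/(2\theta)\ge1$. In the notation of Section 6.1, put

$$S_{ij}(x)=\int_0^4\frac{\omega_0}{\sqrt{2\pi}}\,e^{-\omega_0^2(s(x)-q)^2/2}\,dq=\Pr_{\xi\sim\mathcal N(0,1)}\big[0\le s(x)+\xi/\omega_0\le4\big].$$

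We have $|s|\le2$ on $\mathcal X$. By Claim 6.3 and Markov's inequality, both $1-S_{ij}$ on $B_i$ and $S_{ij}$ on $B_j$ are at most

$$\Pr\big[|\xi|\ge\omega_0\delta^3/64\big]\le128\,\theta/\delta^3=\epsilon_1.$$

So $S_{ij}$ is a switch, and it remains to represent the function (6).

Expanding $Q_{K',3/4}$ represents $\varphi_i$ by a finitely supported measure $\mu_{ii}$. Multiplying two such expansions represents $\varphi_i\varphi_j$ by a measure $\mu_{ij}$, for $i\ne j$. All these measures have weighted mass at most $81^{K'}$. Because the amplifier has no constant term, they are supported on $\lambda\ge\delta^{-2}\ge1/3$. On their supports, $\omega:=\sqrt{2\lambda}/\theta$ is therefore at least $\omega_0$.

On the event $I=J=i$ we have $w=\theta G$. Define

$$\psi_{ii}(Z,t)=\int\cos\big(\omega t-\omega\theta\langle G,p\rangle\big)\,d\mu_{ii}(\lambda,p).$$

Its conditional expectation at $t=\langle w,x\rangle$ is $\varphi_i(x)$.

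Now consider the event $(I,J)=(i,j)$ with $i\ne j$. Let

$$\pi_\omega(\xi)=\frac\omega{\omega_0}\exp\Big(-\Big(\frac{\omega^2}{\omega_0^2}-1\Big)\frac{\xi^2}2\Big)\le\frac\omega{\omega_0}$$

be the density of $\mathcal N(0,\omega_0^2/\omega^2)$ with respect to $\mathcal N(0,1)$. Define

$$\psi_{ij}(Z,t)=\int\!\!\int_0^4\frac{\omega_0}{\sqrt{2\pi}}\,\pi_\omega(\xi)\cos\big(\omega t-\omega\theta\langle G,p\rangle-\omega\xi(\langle u,o\rangle+q)\big)\,dq\,d\mu_{ij}(\lambda,p).$$

At $t=\langle w,x\rangle$, the argument of the cosine is $\sqrt{2\lambda}\langle G,x-p\rangle+\omega\xi(s(x)-q)$. Since $G$ and $\xi$ are independent, the expectation of $\pi_\omega(\xi)$ times this cosine is

$$e^{-\lambda\|x-p\|^2}\,e^{-\omega_0^2(s(x)-q)^2/2}.$$

The conditional expectation of $\psi_{ij}(Z,\langle w,x\rangle)$ is therefore $\varphi_i(x)\varphi_j(x)S_{ij}(x)$.

For all $i,j$, including $i=j$, both $|\psi_{ij}|$ and $|\partial_t\psi_{ij}|$ are at most

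$$2\int\omega^2\,d|\mu_{ij}|\le4\,\theta^{-2}\delta^{-4}\,81^{K'}.$$

Set $\psi=n^2y_J\psi_{IJ}$ when $I=J$, and $\psi=-n^2y_J\psi_{IJ}$ otherwise. This represents (6) with $A=4n^2\theta^{-2}\delta^{-4}81^{K'}\le(2n/(\delta\epsilon))^C$. ∎

## 7 Conclusion and discussion

Near Gaussian initialization, the worst-case cost of adversarial training for Lipschitz convex regression losses is $(1/\epsilon)^{\Theta(\Lambda)}$ up to polynomial factors, for small $\epsilon$ and large enough dimension. The polynomial bound that Zhang et al. sought as $\rho\to0$ thus holds at every radius up to $0.49\delta$. In terms of $\gamma$ alone, the optimal exponent is $\gamma^{-1/4}$. Theorem 4.3 shows that this cost comes from the initialization, since the same architecture and algorithm succeed in polynomial time from a different one.

We have not optimized the degrees of our polynomial factors, which are large. It remains open whether Algorithm 1, started from Gaussian weights at polynomial width, can move far enough to find the directions $x_i-x_j$ by itself in polynomial time.

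## A Appendix

### A.1 Proof of Lemma 5.2

We begin with three estimates that hold uniformly over $\mathcal X$.

**Claim A.1.** *Use either initialization and let $m\ge d^4$. Fix $\nu>0$ and a measurable function $H(Z,\beta)$ with $|H|\le M$. With high probability, the following hold for all $x\in\mathcal X$.*

*(i) $|f_{W^{(0)}}(x)|\le Cm^{-1/6}$.*

*(ii) The average $\frac1m\sum_rH(Z_r,\beta_r)\mathbf 1\{\langle w_r,x\rangle+\beta_r\ge0\}$ is within $CMm^{-1/3}$ of its expectation.*

*(iii) The fraction of indices $r$ with $|\langle w_r,x\rangle+\beta_r|\le\nu$ is at most $\nu+Cm^{-1/3}$.*

*Proof.* Since $m\ge d^4$, we have $d\ln(1+2m)=O(m^{1/3})$.

For (i), write

$$m^{5/6}f_{W^{(0)}}(x)=\sum_r\operatorname{sgn}(a_r)\,\sigma(\langle w_r,x\rangle+\beta_r).$$

The summands are independent, centered and $O(1)$-sub-Gaussian. For fixed $x$, the sum exceeds $Lm^{2/3}$ in absolute value with probability at most $2\exp(-cL^2m^{1/3})$. For a large constant $L$, this survives a union bound over a $(1/m)$-net of $\mathcal X$ with at most $(1+2m)^d$ points. Moving $x$ by $1/m$ changes the sum by at most $\max_r\|w_r\|$. This is at most $\sqrt d+2\sqrt m$, except with probability $3me^{-m/2}$. This proves (i).

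For (ii) and (iii), the indicators are those of a halfspace, or of an intersection of two halfspaces, in the variable $(w,\beta)\in\mathbb R^{d+1}$. By Sauer's lemma they take at most $(m+1)^{2d+4}$ patterns on the sample as $x$ varies. Symmetrization and Massart's finite class lemma bound the expected supremum of the deviation by $O(M\sqrt{d\ln m/m})=O(Mm^{-1/3})$, with $M=1$ in (iii). By McDiarmid's inequality, the supremum exceeds its mean by $Mm^{-1/3}$ with probability at most $\exp(-m^{1/3}/2)$. Finally, the expectation in (iii) is at most $2\nu/\sqrt{2\pi}\le\nu$, because $\beta$ is independent of $w$. ∎

The next claim plays the role that a lemma of Allen-Zhu, Li and Liang (2019) plays in Zhang et al.

**Claim A.2.** *If $F$ is $A$-representable with $A\ge1$, there is $H$ with $|H|\le CA^5/\epsilon_0^4$ such that*

$$\big|\mathbb E[H(Z,\beta)\mathbf 1\{\langle w,x\rangle+\beta\ge0\}]-F(x)\big|\le\epsilon_0\qquad\text{for all }x\in\mathcal X.$$

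*Proof.* Define $L>0$ by $e^{L^2/4}=4A/\epsilon_0$, and let

$$H(Z,\beta)=\sqrt{2\pi}\,e^{\beta^2/2}\Big((\partial_t\psi)(Z,-\beta)\,\mathbf 1\{|\beta|\le L\}+\psi(Z,-L)\,\mathbf 1\{L<\beta\le L+1\}\Big).$$

Since $(L+1)^2/2\le L^2+1$, we have $|H|\le e\sqrt{2\pi}\,A\,(4A/\epsilon_0)^4$.

Consider $\mathbb E_\beta[H(Z,\beta)\mathbf 1\{t+\beta\ge0\}]$. By the fundamental theorem of calculus, it equals $\psi(Z,t)$ for $|t|\le L$ and $\psi(Z,L)$ for $t>L$. For $t<-L$ it equals $\psi(Z,-L)$ times a number in $[0,1]$. The error is therefore at most

$$2A\Pr[|\langle w,x\rangle|>L]\le4Ae^{-L^2/4}=\epsilon_0.\qquad∎$$

We now prove the lemma. Choose the constant in $R$ so that $|H|\le R/2$. As in Zhang et al., we store the coefficients in the last coordinate:

$$W_r^*=W_r^{(0)}+\frac{2H(Z_r,\beta_r)}{m\,a_r}\,e_d .$$

Then $\|W^*-W^{(0)}\|_{2,\infty}\le Rm^{-2/3}$. Since $x_d=1/2$,

$$f^{W^{(0)}}_{W^*}(x)=f_{W^{(0)}}(x)+\frac1m\sum_rH(Z_r,\beta_r)\mathbf 1\{\langle w_r,x\rangle+\beta_r\ge0\}.$$

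By Claims A.1 and A.2, this is within $\epsilon_0+Cm^{-1/6}+CRm^{-1/3}$ of $F(x)$.

Let $R'=2R^2/\epsilon_0\ge R$, and suppose $\|U-W^{(0)}\|_{2,\infty}\le R'm^{-2/3}$. If neuron $r$ has different activations at $x$ under $U$ and $W^{(0)}$, then $|\langle W_r^{(0)},x\rangle+b_r|\le R'm^{-2/3}$. It follows that $|a_r(\langle W_r^*,x\rangle+b_r)|\le2R'/m$. Claim A.1(iii) with $\nu=R'm^{-1/6}$ counts these neurons and gives

$$|f^U_{W^*}(x)-f^{W^{(0)}}_{W^*}(x)|\le2R'\big(R'm^{-1/6}+Cm^{-1/3}\big).$$

Altogether, $|f^U_{W^*}(x)-F(x)|\le\epsilon_0+CR^4\epsilon_0^{-2}m^{-1/6}$. The assumption on $m$ makes this at most $2\epsilon_0$. ∎

### A.2 Proof of Theorem 5.3

Work on the event of Lemma 5.2, which does not depend on the adversary. For the analysis, run one extra step, so that $\nabla^{(T)}$ is defined. Since $T\le2R^2/\epsilon_0^2$, inequality (2) shows that $U=W^{(t)}$ is allowed in Lemma 5.2 for all $t\le T$.

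The function

$$\mathcal L_t(W)=\frac1n\sum_i\ell\big(f_W^{W^{(t)}}(\tilde x_i^{(t)}),y_i\big)$$

is convex. At $W^{(t)}$ it has value $\mathcal L_{\mathcal A}(f_{W^{(t)}})$ and subgradient $\nabla^{(t)}$. Lemma 5.2 and the hypothesis on $F$ give $\mathcal L_t(W^*)\le3\epsilon_0$. Hence

$$\begin{aligned}\mathcal L_{\mathcal A}(f_{W^{(t)}})-3\epsilon_0&\le\langle\nabla^{(t)},W^{(t)}-W^*\rangle\\&=\frac{\|W^{(t)}-W^*\|_F^2-\|W^{(t+1)}-W^*\|_F^2}{2\eta}+\frac\eta2\|\nabla^{(t)}\|_F^2 .\end{aligned}$$

We have $\|W^{(0)}-W^*\|_F^2\le R^2m^{-1/3}$ and $\|\nabla^{(t)}\|_F^2\le m^{1/3}$. Summing over $t$ gives

$$\sum_{t=0}^T\mathcal L_{\mathcal A}(f_{W^{(t)}})\le3\epsilon_0(T+1)+\frac{R^2}{2\epsilon_0}+\frac{\epsilon_0(T+1)}2\le4\epsilon_0(T+1)\le8\epsilon_0T .$$

Dropping the nonnegative term $t=0$ completes the proof. ∎

### A.3 Proof of Theorem 4.2

Gaussian initialization is invariant under rotations that fix $e_d$. We may therefore assume that the inputs are

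$$x_\pm=\sqrt{3/4-\delta^2/4}\;e_1\pm\tfrac\delta2e_2+\tfrac12e_d ,$$

with labels $\pm1$ and caps $B_\pm$. We take $\Lambda\ge6$, so that $\delta\le1/\Lambda\le1/6$ and $\kappa:=\delta/\Lambda\le1/36$.

Let $N=d-3$, and let $z$ be uniform on the unit sphere of $\mathrm{span}(e_3,\dots,e_{d-1})$. Write $w_\perp$ for the projection of a vector $w$ onto this span. For $t\in[-1,1]$, define

$$\bar x(t)=\sqrt{3/4-\kappa^2-\kappa^2t^2}\;e_1+\kappa t\,e_2+\tfrac12e_d,\qquad x(t,z)=\bar x(t)+\kappa z\in\mathcal X .$$

**Claim A.3.** *If $3/\Lambda\le t\le1$, then $x(t,z)\in B_+$ and $x(-t,z)\in B_-$.*

*Proof.* The first coordinates of $x(t,z)$ and $x_+$ have sum at least $1$, and their squares differ by at most $\delta^2/4$. So they differ by at most $\delta^2/4$, and

$$\|x(t,z)-x_+\|^2\le\frac{\delta^2}4-\delta\kappa t+2\kappa^2+\frac{\delta^4}{16}.$$

On the other hand, $\rho^2\ge\frac{\delta^2}4-\frac{\delta^2}2(1-2\rho/\delta)$. By the definition of $\Lambda$,

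$$\frac{\delta^4}{16}+\frac{\delta^2}2\Big(1-\frac{2\rho}\delta\Big)\le\frac{\delta^2}{2\Lambda^2}=\frac{\kappa^2}2 .$$

It thus suffices that $\delta\kappa t\ge\frac52\kappa^2$, which holds for $t\ge3/\Lambda$. The other case is symmetric. ∎

**Claim A.4.** *Let $0<\alpha\le1/2$ and $0<\epsilon'\le1$. If a real polynomial $P$ of degree at most $D$ satisfies $|P(t)-\operatorname{sgn}t|\le\epsilon'$ for $\alpha\le|t|\le1$, then $D\ge\frac1{3\alpha}\ln\frac1{3\epsilon'}$.*

*Proof.* Replacing $P$ by its odd part preserves the hypothesis. Then $1-P(t)^2=\tilde P(t^2)$, where $\tilde P$ has degree at most $D$, $\tilde P(0)=1$, and $|\tilde P|\le3\epsilon'$ on $[\alpha^2,1]$. A polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $|T_D|$ outside that interval (Rivlin, 1969). After rescaling the interval, this gives

$$1\le3\epsilon'\,T_D\Big(\frac{1+\alpha^2}{1-\alpha^2}\Big)\le3\epsilon'\Big(\frac{1+\alpha}{1-\alpha}\Big)^D\le3\epsilon'e^{3\alpha D}.\qquad∎$$

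The main step is that averaging over $z$ smooths every neuron that is not strongly aligned with $e_1$ or $e_2$.

**Lemma A.5.** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$ and $N\ge192^2k$. Suppose that $|\langle w,e_1\rangle|,|\langle w,e_2\rangle|\le2\sqrt k$ and $\|w_\perp\|\ge\sqrt N/4$. Then for all $\beta\in\mathbb R$ and $\|V\|\le1$, the function*

$$\Phi(t)=\mathbb E_z\big[\langle V,x(t,z)\rangle\,\mathbf 1\{\langle w,x(t,z)\rangle+\beta\ge0\}\big]$$

*is within $e^{-k}$ on $[-1,1]$ of a real polynomial of degree at most $C_0k$.*

*Proof.* Suppose a function is real on $[-1,1]$, and is analytic and bounded by $e^{O(k)}$ on the complex disc $|t|\le4$. By Cauchy's estimates, its Taylor polynomial of degree $D$ has error at most $e^{O(k)}4^{-D}$ on $[-1,1]$. This is at most $e^{-k}/2$ for some $D=O(k)$. It therefore suffices to find such a function within $e^{-k}/2$ of $\Phi$.

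The curve $\bar x(t)$ extends analytically to the disc, and we extend inner products bilinearly. On the disc, the first coordinate of $\bar x(t)-\bar x(0)$ has modulus at most $16\kappa^2/0.8\le2\kappa$. The second has modulus at most $4\kappa$. In particular $|\langle V,\bar x(t)\rangle|\le2$. The function

$$\chi(t)=\frac{\langle w,\bar x(t)\rangle+\beta}{\kappa\|w_\perp\|}\qquad\text{satisfies}\qquad|\chi(t)-\chi(0)|\le\nu:=48\sqrt{k/N}\le\tfrac14 .$$

Let $Y=\langle w_\perp,z\rangle/\|w_\perp\|$. It has density $p(y)=c_N(1-y^2)^{(N-3)/2}$ on $(-1,1)$ with $c_N\le\sqrt N$, and $\Pr[|Y|\ge1/4]\le2e^{-N/32}$. For real $t$, the indicator in $\Phi$ is $\mathbf 1\{Y\ge-\chi(t)\}$.

*Case 1: $|\chi(0)|>1/2$.* For $t\in[-1,1]$, the indicator equals $\mathbf 1\{\chi(0)>0\}$ unless $|Y|\ge1/4$. So $\Phi(t)$ is within $2e^{-N/32}\le e^{-k}/2$ of $\mathbf 1\{\chi(0)>0\}\langle V,\bar x(t)\rangle$. This function is analytic and bounded by $2$ on the disc.

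*Case 2: $|\chi(0)|\le1/2$.* For $j=0,1$, let $P_j(v)=\mathbb E[Y^j\mathbf 1\{Y\ge-v\}]$. Since $\mathbb E[z\mid Y]=Yw_\perp/\|w_\perp\|$,

$$\Phi(t)=\langle V,\bar x(t)\rangle\,P_0(\chi(t))+\kappa\,\frac{\langle V,w_\perp\rangle}{\|w_\perp\|}\,P_1(\chi(t)).$$

We have $P_j'(v)=(-v)^jp(v)$ on $(-1,1)$, so $P_j$ extends analytically to $|v|<1$. Let $v=v_1+\mathrm iv_2$ satisfy $|v-\chi(0)|\le\nu$. Then $|v|\le3/4$, $|v_2|\le\nu$, and

$$|1-v^2|^2=(1-v_1^2)^2+2v_2^2(1+v_1^2)+v_2^4\le(1+2\nu^2)^2 .$$

Hence $|p(v)|\le\sqrt Ne^{N\nu^2}$. Integrating along the segment from $\chi(0)$ to $\chi(t)$ gives

$$|P_j(\chi(t))|\le1+\nu\sqrt N\,e^{N\nu^2}=1+48\sqrt k\,e^{48^2k}.$$

So $\Phi$ itself is analytic and bounded by $e^{O(k)}$ on the disc. ∎

We now prove the theorem. Set

$$k=\frac{\Lambda\ln(1/\epsilon)}{20C_0},\qquad c=\frac1{80C_0},\qquad R=\min\{\epsilon^{-c\Lambda},m^{1/6}\}\le e^{k/4}.$$

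If the constant $C$ in the theorem is large enough, then $k\ge1$, $N\ge192^2k$ and $c\Lambda\ge2$.

Call neuron $r$ *good* if $|\langle w_r,e_1\rangle|,|\langle w_r,e_2\rangle|\le\sqrt k$ and $\|(w_r)_\perp\|\ge\sqrt N/2$. By the Gaussian and chi-square tail bounds, a neuron fails to be good with probability at most $4e^{-k/2}+e^{-N/8}\le5e^{-k/2}$. By Hoeffding's inequality and Claim A.1(i), the following hold with high probability:

- the fraction of neurons that are not good is at most $5e^{-k/2}+m^{-1/3}$;
- $\sup_{\mathcal X}|f_{W^{(0)}}|\le\epsilon$.

On this event, suppose that $W=W^{(0)}+\Delta$ satisfies $\|\Delta\|_{2,\infty}\le Rm^{-2/3}$ and $\mathcal L_{\mathcal A^*}(f_W)\le\epsilon$. The error on each of the two caps is then at most $2\epsilon$. By Claim A.3, the average $\bar f(t)=\mathbb E_zf_W(x(t,z))$ satisfies

$$|\bar f(t)-\operatorname{sgn}t|\le2\epsilon\qquad\text{for }3/\Lambda\le|t|\le1.\tag{7}$$

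Integrating along the segment from $W^{(0)}$ to $W$ gives the exact identity

$$f_W(x)=f_{W^{(0)}}(x)+\sum_ra_r\int_0^1\langle\Delta_r,x\rangle\,\mathbf 1\{\langle w_r+s\sqrt m\,\Delta_r,x\rangle+\beta_r\ge0\}\,ds .$$

Since $R\le m^{1/6}$, we have $\|\sqrt m\,\Delta_r\|\le1$. For a good neuron, every vector $w_r+s\sqrt m\,\Delta_r$ therefore satisfies the hypotheses of Lemma A.5. Also, $|a_r|\,\|\Delta_r\|\le R/m$ for every $r$.

Substitute $x=x(t,z)$ and average over $z$. The uniform distance on $[-1,1]$ to the polynomials of degree at most $C_0k$ is a seminorm, so we may bound it term by term and under the integral. Each good neuron contributes at most $e^{-k}R/m$, each other neuron at most $R/m$, and $f_{W^{(0)}}$ at most $\epsilon$. The distance from $\bar f$ to these polynomials is thus at most

$$\epsilon+R\big(6e^{-k/2}+m^{-1/3}\big)\le\epsilon+6\epsilon^{c\Lambda}+m^{-1/6}\le3\epsilon .$$

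Together with (7), this yields a polynomial of degree at most $C_0k$ that is within $5\epsilon$ of $\operatorname{sgn}t$ for $3/\Lambda\le|t|\le1$. Claim A.4 and $\epsilon\le1/225$ now give

$$\frac{\Lambda}{20}\ln\frac1\epsilon=C_0k\ge\frac\Lambda9\ln\frac1{15\epsilon}\ge\frac\Lambda{18}\ln\frac1\epsilon ,$$

a contradiction. This proves the bound on $\|W-W^{(0)}\|_{2,\infty}$. The statement about Algorithm 1 follows from (2). ∎
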